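# Which agreement trajectories can LTI multi-agent systems preserve under unknown transmission dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barkai and Morărescu gave a necessary condition for a pole to appear in the agreement trajectory of a perturbed linear time-invariant (LTI) network. They also showed that small transmission delays destroy periodic agreement under diffusive coupling. For transfer functions meromorphic across the imaginary axis, we replace their condition by a necessary and sufficient test for agreement that also determines the trajectories. We then consider all LTI protocols whose message-to-message gain is below one at high frequencies. The digraph is known, and its links are grouped into classes, each sharing one unknown scalar perturbation. A counting condition on walks decides whether oscillatory agreement can survive a set of delays of positive measure. On strongly connected digraphs, one lattice index decides whether all trajectories with imaginary poles, only polynomials, or only constants can be preserved. For a uniform delay and any digraph, we find the exact delay margin achievable at a given frequency without an exponentially unstable message loop.

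**Index Terms.** Synchronization, networked control, linear systems, time delays, fundamental limitations.

## I. Introduction

Agents that must follow a common time-varying signal usually exchange the states of local reference generators, as suggested by the internal model principle [2]. The communication channels then become part of the system that generates the signal. Unknown channel dynamics can therefore change both whether the agents agree and what they agree on.

Constant trajectories are known to tolerate heterogeneous transmission delays [3], and synchronization criteria exist for networks of infinite-dimensional systems [4]. For time-varying trajectories, known delays can be compensated by prediction, as in the recent discrete-time design [5]. Unknown delays have been handled by accepting a lag between agents [6], or by time-varying transformations that use a common clock [7].

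The closest work is that of Barkai and Morărescu [1]. Assuming that agreement is reached, they prove that a pole $\lambda$ contributes only if the left denominator of the closed loop annihilates some vector $\mathbb 1\otimes\eta\ne0$ at $\lambda$ [1, Thms. 2.2 and 3.1]. They deduce that diffusive coupling loses periodic trajectories under a small uniform delay [1, Cor. 4.5], and conclude that the protocols must be changed. Two questions remain. Their condition does not decide whether agreement occurs. Nor does it tell whether the fragility belongs to diffusive coupling or to every LTI protocol.

We address both questions. Theorems 2.1 and 3.1 give exact agreement criteria, including multiplicities. We then allow arbitrary LTI protocols with high-frequency message gain below one, on a known digraph whose links share perturbations in a known pattern.

- Theorem 4.2 decides, on every digraph, whether oscillations can be preserved under small delays, and whether they can be preserved under all delays.
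- Theorem 4.3 classifies the preservable trajectories on strongly connected digraphs.
- Theorem 4.5 gives the exact achievable margin for a uniform delay.

The negative results on large delays assume that the message loop is not exponentially unstable. In some networks the fragility found in [1] turns out to be unavoidable. In others, including the oscillator example of [1], it can be removed for delays of any size.

Several ingredients have precedents. Clock offsets cannot be identified under unknown asymmetric delays [8], whereas symmetric delays can be found by halving round trips [9]. Componentwise time shifts of delay networks are studied in [10]. The greatest common divisor of cycle lengths governs zero-lag synchronization in certain chaotic networks [11]. The condition that our lattice index equals one is the known primitivity criterion for colored digraphs [12], [13]. The bound $2\pi/\omega$ for a single loop with poles at $\pm\mathrm j\omega$ is due to Middleton and Miller [14], and Kronecker tests for imaginary-axis crossings appear in [15]. Our contribution is to derive conditions that bind every protocol in the class, together with protocols that match them.

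Sections II and III contain the agreement criteria, and Section IV treats arbitrary protocols. Examples and conclusions follow in Sections V and VI. Two technical lemmas are proved in the appendix.

### A. Notations and preliminaries

The open and closed right half-planes are $\mathbb C_0$ and $\bar{\mathbb C}_0$. We write $\mathbb 1$ for the all-ones vector, $e_c$ for a standard basis vector, $M'$ for the conjugate transpose, and $\rho(M)$ for the spectral radius. For an integer vector $k$, let $z^k=\prod_c z_c^{k_c}$. "Null" and "almost every" refer to Lebesgue measure.

All systems are real, and **all transfer functions are assumed meromorphic on a neighborhood of $\bar{\mathbb C}_0$**. This is more regularity than membership in $H_\infty$, and it gives meaning to multiplicities on the axis. It covers rational functions, point delays and distributed delays of bounded support. A function is *stable* if it is holomorphic and bounded on $\bar{\mathbb C}_0$. The order of a zero at $\lambda$ is $\operatorname{ord}_\lambda$, with $\operatorname{ord}_\lambda0=\infty$.

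A matrix $M$ that is holomorphic at $\lambda$ and has full column normal rank has a local Smith form (see [16] for Smith forms over principal ideal domains):

$$M=E_1\begin{bmatrix}D\\0\end{bmatrix}E_2,\qquad D=\operatorname{diag}\{(s-\lambda)^{\kappa_l}\}.\tag{1}$$

Here $E_1,E_2$ are holomorphic and invertible at $\lambda$. The integers $\kappa_l\ge0$ are the *partial multiplicities*.

A strong component of a digraph that contains a cycle has a *period* $d$, the greatest common divisor of its cycle lengths. Its nodes carry *phases* $\operatorname{ph}(i)\in\mathbb Z/d\mathbb Z$, which increase by one along each of its links. Each of its nodes lies on closed walks of every sufficiently large length divisible by $d$.

## II. An exact agreement criterion in the frequency domain

Consider $\nu\ge2$ agents with outputs $y_i\in\mathbb R^p$ and aggregate initial condition response $y=G(s)x_0$. We use the notion of agreement in [1, Def. 2.2].

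**Definition 2.1 (Agreement).** The system *reaches agreement* if, for every $x_0$,
$$G(s)x_0=\mathbb 1\otimes\hat q(s)+Q(s),$$
where $Q$ is stable and $\hat q$ is rational, strictly proper, and has only imaginary poles. The inverse transform $q$ is the *agreement trajectory*. A point *contributes* if it is a pole of $\hat q$ for some $x_0$.

Let $V=\mathbb 1\otimes I_p$ and $U=[-\mathbb 1\ \ I_{\nu-1}]\otimes I_p$, so that $\ker U=\operatorname{Im}V$. Subtracting principal parts shows that agreement is equivalent to the following three conditions.

- (A1) $G$ is bounded on $\bar{\mathbb C}_0$ outside some disc.
- (A2) $G$ has no poles in $\mathbb C_0$.
- (A3) $UG$ has no poles on $\mathrm j\mathbb R$.

Let $\mathcal T$ be the complex span of all agreement trajectories and their derivatives.

**Theorem 2.1.** Let $G=\tilde M^{-1}\tilde N$ with $\tilde M\tilde X+\tilde N\tilde Y=I$, all four factors being stable. Let $\kappa_l(\lambda)$ be the partial multiplicities of $\tilde MV$. Agreement is reached if and only if (A1) holds, $\det\tilde M$ has no zeros in $\mathbb C_0$, and
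$$\operatorname{ord}_\lambda\det\tilde M=\sum_l\kappa_l(\lambda)\qquad\forall\lambda\in\mathrm j\mathbb R.\tag{2}$$

In that case, $\mathcal T$ consists of the exponential polynomials $q$ with imaginary exponents for which $\tilde MV\hat q$ has no imaginary poles. The Jordan blocks of $d/dt$ on $\mathcal T$ at $\lambda$ have as sizes the nonzero $\kappa_l(\lambda)$. In particular, $\lambda\in\mathrm j\mathbb R$ then contributes if and only if $\tilde M(\lambda)(\mathbb 1\otimes\eta)=0$ for some $\eta\ne0$.

*Proof.* We have $G=\tilde M^{-1}\tilde N$ and $\tilde M^{-1}=\tilde X+G\tilde Y$. Hence $G$ and $\tilde M^{-1}$ have the same poles in $\bar{\mathbb C}_0$, and so do $UG$ and $U\tilde M^{-1}$. This settles (A2).

Let $V_2=[0\ \ I]'$, so that $[V\ V_2]$ is invertible and $U[V\ V_2]=[0\ \ I]$. Applying (1) to $\tilde MV$ gives a holomorphic square matrix $D_2$ with
$$\tilde M[V\ V_2]=E_1\begin{bmatrix}DE_2&*\\0&D_2\end{bmatrix},\qquad U\tilde M^{-1}=[0\ \ D_2^{-1}]E_1^{-1}.$$
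The first identity shows that the two sides of (2) differ by $\operatorname{ord}_\lambda\det D_2$. The second shows that this number vanishes exactly when $U\tilde M^{-1}$ is holomorphic at $\lambda$. Thus (2) is equivalent to (A3).

Now assume agreement. Differentiating a trajectory amounts to multiplying its transform by $s$ and taking principal parts. So $q\in\mathcal T$ exactly when $V\hat q$ is the sum of the principal parts of $Gf$ on $\mathrm j\mathbb R$ for some polynomial vector $f$. By Hermite interpolation, any $f$ holomorphic near $\mathrm j\mathbb R$ may be used.

For such $q$, the function $\tilde MV\hat q$ differs from $\tilde Nf$ by a function holomorphic near the axis. Conversely, if $h=\tilde MV\hat q$ is holomorphic there, then $V\hat q=\tilde Xh+G\tilde Yh$, and we take $f=\tilde Yh$.

Finally, taking the principal part of $E_2\hat q$ at $\lambda$ maps the $\lambda$-part of $\mathcal T$ bijectively onto the principal parts whose $l$th entry has order at most $\kappa_l$. This map commutes with multiplication by $s$, which gives the Jordan blocks. ∎

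The condition of [1, Thm. 2.2] says that the right side of (2) is positive. Agreement requires it to account for the full multiplicity of the pole.

## III. Exact trajectories of diffusively coupled networks

The homogeneous model of [1] has a stable dynamic Laplacian $L(s)$ and
$$G=\Phi^{-1},\qquad\Phi(s)=I_\nu\otimes(sI-A)+L(s)\otimes I.\tag{3}$$
Let $\alpha_i(s)$ be the $i$th row sum of $L(s)$. For $\lambda\in\mathrm j\mathbb R$, define
$$\mu=\lambda+\alpha_1(\lambda),\qquad\beta=\operatorname{ord}_\lambda(s+\alpha_1(s)-\mu),\qquad\sigma=\min_i\operatorname{ord}_\lambda(\alpha_i-\alpha_1).$$
Let $n_1,n_2,\dots$ be the sizes of the Jordan blocks of $A$ at $\mu$. This list is empty if $\mu\notin\operatorname{spec}A$.

**Theorem 3.1.** System (3) reaches agreement if and only if $\det\Phi$ has no zeros in $\mathbb C_0$ and
$$\operatorname{ord}_\lambda\det\Phi=\sum_l\min\{\sigma,\beta n_l\}\qquad\forall\lambda\in\mathrm j\mathbb R.\tag{4}$$
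The nonzero summands are then the Jordan block sizes of $d/dt$ on $\mathcal T$ at $\lambda$.

*Proof.* Condition (A1) holds because $L$ is bounded. Theorem 2.1 applies with
$$\tilde M=\Phi/(s+1),\quad\tilde N=I/(s+1),\quad\tilde X=I,\quad\tilde Y=(s+1)I-\Phi.$$

The block rows of $\Phi V$ are $(s+\alpha_i)I-A$. Row operations invertible at $\lambda$ reduce them to $(s+\alpha_1)I-A$, the block $(s-\lambda)^\sigma I$, and zeros. The second block is zero if $\sigma=\infty$.

Substituting $w=s+\alpha_1(s)$ in the local Smith form of $wI-A$ at $\mu$ diagonalizes the first block, with nonzero exponents $\beta n_l$. The second block is scalar, so row operations undo the effect of the column operations on it. The nonzero partial multiplicities are therefore the nonzero numbers $\min\{\sigma,\beta n_l\}$. ∎

The two conditions of [1, Thm. 3.1] are $\sigma\ge1$ and $\mu\in\operatorname{spec}A$. For heterogeneous delays, the full test becomes explicit.

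**Corollary 3.2.** Let $\operatorname{spec}A\subset\mathrm j\mathbb R$. Let $L(s)=\operatorname{diag}\{d_i\}-[a_{ij}\mathrm e^{-\tau_{ij}s}]$, where $a_{ij},\tau_{ij}\ge0$, $d_i=\sum_ja_{ij}$, and the digraph has a spanning tree. Put
$$\Sigma=\{\lambda\in\operatorname{spec}A:\det L(\lambda)=0\}.$$
Agreement is reached if and only if every $\lambda\in\Sigma$ satisfies both conditions below.

1. $\mathrm e^{-\lambda\tau_{ij}}=1$ whenever $a_{ij}>0$.
2. $\sum_ja_{ij}\tau_{ij}^h$ is independent of $i$ for every positive integer $h$ smaller than the size of the largest Jordan block of $A$ at $\lambda$.

The contributing poles are then exactly the elements of $\Sigma$.

*Proof.* The function $\det\Phi$ is the product of $\det((s-w)I+L(s))$ over the eigenvalues $w$ of $A$. By Gershgorin's theorem, such a factor can vanish at $s\in\bar{\mathbb C}_0$ only if $|s-w+d_i|\le d_i$ for some $i$. This forces $s=w$. Hence the zeros of $\det\Phi$ in $\bar{\mathbb C}_0$ form $\Sigma$.

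Suppose the right side of (4) is positive. Then $\mu\in\operatorname{spec}A$ and $((\lambda-\mu)I+L(\lambda))\mathbb 1=0$. So $\mu=\lambda\in\Sigma$ and $L(\lambda)\mathbb 1=0$. Taking real parts gives condition 1.

Under condition 1, $L(\lambda)$ is the static Laplacian and $\frac{dL}{ds}(\lambda)=[a_{ij}\tau_{ij}]$. Thus $\mu=\lambda$ and $\beta=1$. The static Laplacian has rank $\nu-1$ and a nonnegative left null vector $v\neq0$. The derivative of $\det((s-\lambda)I+L(s))$ at $\lambda$ is a nonzero multiple of $v'(I+[a_{ij}\tau_{ij}])\mathbb 1>0$.

The left side of (4) is therefore $\sum_ln_l$. Equality means $\sigma\ge\max_ln_l$, which is condition 2. ∎

## IV. Fragility and robustness under arbitrary LTI protocols

### A. Protocols and walk counts

Let $\mathcal G$ be a digraph on the agents, with self-loops and parallel links allowed. Its links are partitioned into $N$ nonempty *classes*. Every link of class $c$ multiplies its message by the same unknown stable scalar function $\Delta_c(s)$. Uniform perturbations correspond to $N=1$, and independent ones to one class per link.

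A *protocol* assigns to each agent a causal LTI system
$$y_i=P_ix_{i,0}+H_iv_i,\qquad w_i=J_ix_{i,0}+K_iv_i,\tag{5}$$
where $v_i$ stacks the received messages and $w_i$ the transmitted ones. Messages may have any finite dimension. The systems include the plants, and may be heterogeneous and infinite-dimensional. We require that
$$\|K_i(\mathrm j\theta)\|<1\quad\text{for all large }|\theta|,\tag{6}$$
which holds whenever $K_i$ is strictly proper.

Order all messages by receiver, and let the diagonal matrix $Z(z)$ multiply class-$c$ messages by $z_c$. Then $v=Z(Kv+Jx_0)$ at $z=\Delta(s)$. Define
$$G(s,z)=P+H(I-ZK)^{-1}ZJ,\qquad\chi(s,z)=\det(I-ZK).\tag{7}$$
The matrices $P,H$ are block diagonal. The $(i,j)$ blocks of $K,J$ are nonzero only in rows belonging to links $j\to i$. We call $(I-ZK)^{-1}$ the *message loop*. For delays $\tau\in(0,\infty)^N$, write $G_\tau(s)=G(s,\mathrm e^{-s\tau})$.

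Throughout, $A_0$ is a real matrix with imaginary spectrum.

**Definition 4.1 (Preservation and margin).** A protocol *preserves $A_0$* under $\Delta$ if its message loop is stable, it reaches agreement, and its agreement trajectories are exactly the solutions of $\dot q=A_0q$.

For $\omega>0$, the *achievable delay margin* $\tau^*(\omega)$ is the supremum of all $\bar\tau\ge0$ with the following property. One protocol, for every $\tau\in(0,\bar\tau)^N$, reaches agreement with $\mathrm j\omega$ contributing, and its message loop has no poles in $\mathbb C_0$.

The *count* of a walk is the vector in $\mathbb Z^N$ recording how often it uses each class. A *signed walk* may also cross a link backward, provided that the link lies on a directed cycle. A backward crossing of class $c$ contributes $-e_c$.

Let $W^+_{ij}$ and $W_{ij}$ be the sets of counts of walks and of signed walks from $j$ to $i$. Empty walks are allowed. The two relevant conditions are
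$$\text{(W)}\quad\bigcap_iW_{ir}\ne\emptyset\ \text{ for some }r,\qquad\qquad\text{(W}^+\text{)}\quad\bigcap_iW^+_{ir}\ne\emptyset\ \text{ for some }r.$$

### B. Oscillations on arbitrary digraphs

Delays can move an agreement pole to a new frequency [1]. The next lemma shows that this offers no escape on a set of positive measure.

For fixed $\lambda$, let $m_0$ be the largest pole order at $\lambda$ among the coefficients of the polynomial $\chi(s,\cdot)$. Since $\chi(s,0)=1$, we have $m_0\ge0$. Put $\gamma=(s-\lambda)^{m_0}\chi$, so that $\gamma(\lambda,\cdot)$ is a nonzero polynomial.

**Lemma 4.1.** Suppose that a protocol reaches agreement, with a nonzero contributing pole that may depend on $\tau$, on a non-null set of delays. Then some fixed $\lambda\ne0$ contributes on a non-null subset.

For any such $\lambda$, there are an agent $r$, an integer $m\ge1$, a rational function $f\not\equiv0$, and an entry $g_i$ of each block $G_{ir}$, such that
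$$\lim_{s\to\lambda}(s-\lambda)^mg_i(s,z)=f(z),\qquad i=1,\dots,\nu.\tag{8}$$
The convergence is locally uniform where $\gamma(\lambda,z)\ne0$.

*Proof.* Let $\Omega$ be the countable set consisting of $0$ and the imaginary poles of $P,H,J,K$. A pole $\mathrm j\theta\notin\Omega$ of $G_\tau$ requires $\chi(\mathrm j\theta,\mathrm e^{-\mathrm j\theta\tau})=0$. The delays for which this equation has a solution $\mathrm j\theta\notin\Omega$ form a $\sigma$-compact set.

On a line $\tau=\tau^0+t\mathbb 1$, the equation says that $\mathrm e^{\mathrm j\theta t}$ is an eigenvalue of $K_0(\mathrm j\theta)$, where $K_0=Z(\mathrm e^{-s\tau^0})K$. By Lemma A.1(1), only countably many $\theta$ are possible, and each allows countably many $t$. By Fubini's theorem the set is null. Countability of $\Omega$ now gives the first claim.

By Cramer's rule, $\gamma G$ is polynomial in $z$. Choose the integer $m$ so that the coefficients of $\Gamma=(s-\lambda)^m\gamma G$ are holomorphic at $\lambda$ and do not all vanish there.

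Because $\lambda\ne0$, a nonzero polynomial vanishes at $\mathrm e^{-\lambda\tau}$ only for a null set of $\tau$. For almost every $\tau$, therefore,
$$\lim_{s\to\lambda}(s-\lambda)^mG_\tau(s)=\frac{\Gamma(\lambda,\mathrm e^{-\lambda\tau})}{\gamma(\lambda,\mathrm e^{-\lambda\tau})}\ne0.$$
Since $\lambda$ contributes on a non-null set, $m\ge1$. By (A3), $U\Gamma(\lambda,\mathrm e^{-\lambda\tau})=0$ on a non-null set, so $U\Gamma(\lambda,\cdot)\equiv0$.

All block rows of $\Gamma(\lambda,\cdot)/\gamma(\lambda,\cdot)$ thus coincide. Let $f$ be a nonzero entry of this common block row, and let $r$ be the agent to which its column belongs. ∎

**Theorem 4.2.** The following hold for every digraph and every partition of its links.

1. If (W) fails, then for each protocol (5)–(6), the delays at which it reaches agreement with a nonzero contributing pole form a null set. Thus $\tau^*(\omega)=0$.
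2. If (W) holds, then for each $A_0$ there are $\delta>0$ and a finite-dimensional protocol that preserves $A_0$ whenever $\max_c\|(\Delta_c-1)/(s+1)\|_\infty<\delta$. This includes all delays below $\delta$, so $\tau^*(\omega)>0$.
3. If (W⁺) fails, then $\tau^*(\omega)\le2\pi/\omega$.
4. If (W⁺) holds, then for each $A_0$ one finite-dimensional protocol preserves $A_0$ under all stable perturbations without zeros on $\operatorname{spec}A_0$. Thus $\tau^*(\omega)=\infty$.

*Proof.* We prove the two negative statements first.

*Part 1.* Suppose the set is not null, and apply Lemma 4.1. Choose $a\in\mathbb R^N$ such that the numbers $a'k$ are distinct for the monomials $z^k$ of $\gamma(\lambda,\cdot)$. For large $t$, one monomial dominates the sum of the others on the torus $|z_c|=\mathrm e^{ta_c}$. So $\gamma(\lambda,\cdot)$ has no zeros on this torus. The same is true of $\chi(s,\cdot)$ for $s\neq\lambda$ near $\lambda$.

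By Lemma A.2 and (8), the Laurent coefficients of $f$ on the torus vanish outside $W_{ir}$, for every $i$. Some coefficient is nonzero, so (W) holds.

*Part 3.* Suppose a protocol meets Definition 4.1 with $\bar\tau>2\pi/\omega$, and put $\lambda=\mathrm j\omega$. Choose $\tau^0\in(0,\bar\tau-2\pi/\omega)^N$ with $\gamma(\lambda,\mathrm e^{-\lambda\tau^0})\ne0$.

Lemma A.1(2), with $d=1$ and $K_0=Z(\mathrm e^{-s\tau^0})K$, gives $\rho(K_0(\mathrm j\theta))\le1$ for $\theta>\omega$. Hence $\det(I-K_0(\mathrm j\theta))$ stays bounded as $\theta\downarrow\omega$. This forces $m_0=0$, and so $\gamma(\lambda,0)=1$.

We can now repeat the argument of Part 1 on a small polydisc. The second statement of Lemma A.2 gives (W⁺).

*Part 4.* Let $\psi$ be the minimal polynomial of $A_0$, and put
$$F(s)=1-\frac{\psi(s)}{(s+1)^{\deg\psi}},\qquad T_c=F\Delta_c.$$
The filter $F$ is stable and strictly proper, and $F(A_0)=I$. To *relay* a signal along a walk, each sender filters it by $F$ and transmits it in message components reserved for that step. A walk of count $k$ realizes $T^k$. Since all messages pass through $F$, (6) holds.

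In all our constructions, agent $r$ runs $\dot\xi=A_0\xi$ and agent $i$ outputs $y_i=h_i\xi$. The scalar function $h_i$ is realized by an acyclic interconnection of internally stable blocks. The message loop is then stable, and the initial states of the blocks contribute only stable terms. Moreover, $(h_i(s)I-h_i(A_0))(sI-A_0)^{-1}$ is stable. Hence $A_0$ is preserved whenever
$$h_1(A_0)=\dots=h_\nu(A_0)\ \text{ is invertible}.\tag{9}$$

Under (W⁺), relay $\xi$ to all agents along walks of a common count $k$. Then $h_i(A_0)=\prod_c\Delta_c(A_0)^{k_c}$, and (9) holds.

*Part 2.* We must also implement backward crossings. Suppose a signal $w$ is available at agent $i$ and has to cross backward a link $j\to i$ of class $c$. Choose a path from $i$ to $j$, of count $k$. Together with the link, it forms a closed walk at $i$ of count $\ell=k+e_c$. Let $n$ be its length.

Using a relay around this walk and a local copy of $F^n$, agent $i$ implements the internal-model loop
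$$u=w+(F^n-T^\ell)u.$$
We have $\|T_c-F\|_\infty\le\delta\|(s+1)F\|_\infty$ for every class. For small $\delta$, the loop gain is below one, so the loop is internally stable. Also, no $\Delta_c$ then vanishes on $\operatorname{spec}A_0$.

Relaying $u$ along the path to $j$ gives the transfer function $T^k/(1-F^n+T^\ell)$. Its value at $A_0$ is $\Delta_c(A_0)^{-1}$. Cascading these blocks and ordinary relays along signed walks of a common count yields (9).

Finally, $\|(\mathrm e^{-s\tau_c}-1)/(s+1)\|_\infty\le\tau_c$, which covers small delays. ∎

If each link is its own class, the count of a signed walk from $r$ determines its endpoint, by flow balance. So (W) fails on every digraph. With independent delays, no protocol (5)–(6) sustains oscillatory agreement outside a null set.

### C. Strongly connected digraphs

Let $\Lambda\subset\mathbb Z^N$ be the group generated by the counts of directed cycles, and let
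$$\iota=[\mathbb Z^N:\Lambda]\in\{1,2,\dots,\infty\}.$$

**Theorem 4.3.** Let $\mathcal G$ be strongly connected.

1. If $\iota=1$, every $A_0$ can be preserved under all stable perturbations without zeros on $\operatorname{spec}A_0$.
2. If $1<\iota<\infty$, every nilpotent $A_0$ can be preserved under all stable perturbations with $\Delta_c(0)=1$. For each protocol (5)–(6) and almost every $\tau$, agreement is possible only on polynomial trajectories.
3. If $\iota=\infty$, then $A_0=0$ can be preserved under all stable perturbations with $\Delta_c(0)=1$. For each protocol (5)–(6) and almost every $\tau$, agreement is possible only on constant trajectories.

Each positive statement is achieved by one finite-dimensional protocol, independent of $\Delta$, and covers delays of any size.

*Proof.* Fix $r$, and for each $i$ fix a walk from $r$ to $i$ of count $k_i$. We use two facts.

- Every closed signed walk has its count in $\Lambda$. Indeed, closed walks decompose into cycles, and replacing a backward crossing by a forward path adds the count of a cycle.
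- Every element of $\Lambda$ is a difference of two elements of $W^+_{rr}$. Indeed, these differences form a group, and any cycle can be spliced into a closed walk at $r$ that visits all nodes.

Suppose $\iota=1$. Write $k_i=\ell_i^+-\ell_i^-$ with $\ell_i^\pm\in W^+_{rr}$. Then
$$\sum_j\ell_j^+=k_i+\ell_i^-+\sum_{j\ne i}\ell_j^+\in W^+_{ir}\qquad\forall i.$$
So (W⁺) holds, as in [12], [13], and Theorem 4.2(4) proves Part 1.

Conversely, suppose (W) holds with common count $k$. Any link of class $c$ then lies on a closed signed walk of count $k+e_c-k$. Hence $\iota=1$. For $\iota>1$, Theorem 4.2(1) therefore excludes nonzero contributing poles for almost every $\tau$.

To finish Part 2, let $A_0^n=0$ and write $\iota k_i=\ell_i^+-\ell_i^-$ with $\ell_i^\pm\in W^+_{rr}$. Let $R_\pm$ be the Taylor polynomials of degree $n-1$ of $x^{\pm1/\iota}$ at $x=1$. Sums and cascades of relays realize
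$$h_i=T^{k_i}\,R_-(T^{\ell_i^+})\,R_+(T^{\ell_i^-})$$
without feedback. Since $\Delta_c(0)=1$, we can write $T_c(A_0)=\exp Y_c$, where $Y_c$ is a polynomial in $A_0$ without constant term. For any such polynomial $Y$, we have $R_\pm(\exp Y)=\exp(\pm Y/\iota)$. The exponents cancel, so $h_i(A_0)=I$ and (9) holds.

For Part 3, the choice $h_i=T^{k_i}$ preserves $A_0=0$. It remains to exclude higher-order poles at the origin, which we do by a time shift as in [8], [10].

Choose a real vector $a\ne0$ orthogonal to $\Lambda$, and put $\phi_i=a'k_i$. For a link $j\to i$ of class $c$, we have $k_j+e_c-k_i\in\Lambda$, so $a_c=\phi_i-\phi_j$. In particular, the $\phi_i$ are not all equal. Replacing $\tau$ by $\tau+ta$ multiplies the $(i,j)$ blocks of $ZK$ and $ZJ$ by $\mathrm e^{-st(\phi_i-\phi_j)}$. By (7),
$$(G_{\tau+ta})_{ij}=\mathrm e^{-st(\phi_i-\phi_j)}(G_\tau)_{ij}.\tag{10}$$

Let $\mathcal E$ be the set of $\tau$ for which $G_\tau$ has a pole of order at least two at $0$ while $UG_\tau$ has none. It is a Borel set, because the entries of $G_\tau$ are quotients of functions whose Laurent coefficients at $0$ are polynomials in $\tau$.

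For $\tau\in\mathcal E$, some column of $G_\tau$, belonging to an agent $j$, has principal part
$$\mathbb 1\otimes(\eta_0s^{-m}+\eta_1s^{1-m}+\cdots),\qquad m\ge2,\quad\eta_0\ne0.$$
By (10), at $\tau+ta$ the coefficient of $s^{1-m}$ for agent $i$ is $\eta_1-t(\phi_i-\phi_j)\eta_0$. It depends on $i$ when $t\ne0$. Every line parallel to $a$ thus meets $\mathcal E$ at most once, and $\mathcal E$ is null. ∎

**Corollary 4.4.** For a connected simple undirected graph, with each edge used in both directions, the preservable trajectories in the sense of Theorem 4.3 are as follows.

| One unknown perturbation per | Non-bipartite graph | Bipartite graph |
|---|---|---|
| network | all ($\iota=1$) | polynomials ($\iota=2$) |
| transmitting agent | all ($\iota=1$) | constants ($\iota=\infty$) |
| undirected edge | polynomials ($\iota=2^{\nu-1}$) | polynomials ($\iota=2^{\nu-1}$) |
| directed link | constants ($\iota=\infty$) | constants ($\iota=\infty$) |

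*Proof.* In the first row, $\iota$ is the period.

In the second row, $e_i+e_j\in\Lambda$ for all neighbors $i,j$. Subtracting such pairs from an odd cycle puts one $e_i$ in $\Lambda$, and hence all of them. In the bipartite case, the $\pm1$ vector of the bipartition is orthogonal to $\Lambda$.

In the third row, $\Lambda\supset2\mathbb Z^N$. Modulo two, $\Lambda$ is the binary cycle space, which has codimension $\nu-1$.

In the last row, the link differences $\phi_i-\phi_j$ of any nonconstant $\phi$ form a nonzero vector orthogonal to $\Lambda$. ∎

### D. Uniform transmission delays

For $N=1$, the setting of [1, Cor. 4.5], the margin can be computed exactly. Without a spanning tree, (W) fails and $\tau^*=0$. With one, the *root component* is the strong component from which all nodes are reachable.

**Theorem 4.5.** Let $N=1$, and let $\mathcal G$ have a spanning tree.

1. Suppose the root component contains a cycle. Then $\tau^*(\omega)=\infty$ if its period is one, and $\tau^*(\omega)=0$ otherwise.
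2. Suppose instead that it is a single leader $r$ without incoming links. Consider the strong components $S\neq\{r\}$ that receive outside links only from $r$. If each such $S$ contains a cycle and receives a link from $r$ at each of its $d_S$ phases, then
$$\tau^*(\omega)=\frac{2\pi}{\omega\max_Sd_S}.\tag{11}$$
Otherwise $\tau^*(\omega)=0$.

*Proof.* In case 1, any $r$ satisfying (W) lies in the root component. For $i$ in that component, the elements of $W_{ir}$ are congruent to $\operatorname{ph}(i)-\operatorname{ph}(r)$ modulo the period. So (W) requires period one. With period one, walks of every large length lead from $r$ to every node, which gives (W⁺).

In case 2, $W_{rr}=\{0\}$, so (W) requires $0\in W_{ir}$ for all $i$. A signed walk from $r$ to $i\in S$ enters $S$ on its first link, at some node $j$, and stays in $S$. Its count is $1$ if $S$ has no cycle. Otherwise its count is congruent to $1+\operatorname{ph}(i)-\operatorname{ph}(j)$ modulo $d_S$. The stated condition is therefore necessary for $\tau^*>0$. Assume from now on that it holds.

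*Upper bound.* Suppose a protocol meets Definition 4.1 with $\bar\tau>2\pi/(d_S\omega)$. Let $K_S$ be the diagonal block of $K$ belonging to $S$. By block triangularity, $(I-zK_S)^{-1}$ is a diagonal block of the message loop.

Conjugation by $\operatorname{diag}\{\mathrm e^{2\pi\mathrm j\operatorname{ph}(i)/d_S}I\}$ multiplies $K_S$ by $\mathrm e^{2\pi\mathrm j/d_S}$. Lemma A.1(2) thus gives $\rho(K_S(\mathrm j\theta))\le1$ for $\theta>\omega$. The coefficients of $\chi_S(s,z)=\det(I-zK_S(s))$ are consequently holomorphic at $\lambda=\mathrm j\omega$.

Now apply (8). The leader's output depends only on its own initial state and not on $z$. So the column in Lemma 4.1 belongs to the leader, and $f$ is a nonzero constant.

For $i\in S$, the function $(s-\lambda)^m\chi_Sg_i$ is a polynomial in $z$ of bounded degree with zero constant term. As $s\to\lambda$, it tends to $f\chi_S(\lambda,z)$ for all but finitely many $z$, and hence coefficientwise. The constant term of this limit is $f\ne0$, a contradiction.

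*Lower bound.* Fix $\bar\tau$ below the value in (11), and let $A_0$ be the harmonic oscillator of frequency $\omega$. Use $F$ and $T=F\mathrm e^{-s\tau}$ as before, and set $h_r=1$.

Each follower $i$ is reachable from some $S$; write $d=d_S$. By the phase condition, there is a walk from $r$ to $i$ whose first link enters $S$, at a node $j$, and whose length $\ell$ is divisible by $d$. Choose $n_0$ so that $j$ lies on closed walks of length $dn$ for all $n\ge n_0$.

The set $\{\mathrm e^{-\mathrm j\omega d\tau}:0\le\tau\le\bar\tau\}$ is a proper closed arc of the unit circle, so its complement is connected. By Runge's theorem, there is a polynomial $\sum_nb_n\zeta^n$ such that
$$\Big|1-\zeta^{\ell/d+n_0}\sum_nb_n\zeta^n\Big|\le\tfrac12\quad\text{on this arc}.\tag{12}$$
Choose stable real-rational filters with $C_n(\mathrm j\omega)=b_n$, and put $\Psi=\sum_nC_nT^{d(n+n_0)}$. Agent $j$ can realize both $\Psi$ and $T^\ell\Psi$ by relays around closed walks.

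Insert at $j$, in the relay from $r$ to $i$, the block with input $w$ and output $\Psi u$, where
$$u=w+B_\epsilon(1-T^\ell\Psi)u,\qquad B_\epsilon(s)=\frac{2\epsilon s}{s^2+2\epsilon s+\omega^2}.$$
Uniformly in $\tau\in[0,\bar\tau]$, the function $|1-T^\ell\Psi|$ is bounded on the imaginary axis, and by (12) it is at most $3/4$ near $\pm\mathrm j\omega$. On the axis $|B_\epsilon|\le1$, and $B_\epsilon\to0$ uniformly away from $\pm\mathrm j\omega$ as $\epsilon\downarrow0$. For small $\epsilon$, the loop gain is therefore below one for all these delays.

Since $B_\epsilon(\pm\mathrm j\omega)=1$, the resulting function
$$h_i=\frac{T^\ell\Psi}{1-B_\epsilon(1-T^\ell\Psi)}$$
equals one at $\pm\mathrm j\omega$. Thus (9) holds. ∎

### E. Discussion

The edge dynamics that [1] calls structure-preserving act on differences $x_i-x_j$. An agent's own signal then passes through the same perturbation as its neighbor's. In our model this is a self-loop of each class, which makes $\iota=1$. Theorem 4.3 shows that suitable longer cycles serve equally well.

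The negative results cover arbitrary LTI plants and controllers satisfying (6). They do not cover nonlinear or time-varying schemes, such as the common-clock mechanism of [7].

The positive results construct reference generators, to which local tracking controllers can be attached under the usual regulator conditions [2]. They use knowledge of the graph and several message components per link. They also need the links of one class to have exactly the same perturbation. Some such relation between links is unavoidable, by the observation after Theorem 4.2.

## V. Examples

### A. Ramps under diffusive coupling

Take double integrators, $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, on a digraph with a spanning tree. The condition of [1] holds at $\lambda=0$ for all delays. Corollary 3.2 shows that agreement occurs exactly when the total incoming delay $\sum_ja_{ij}\tau_{ij}$ is the same for all agents.

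### B. Oscillators on a triangle

In [1, §V-A], three unit-frequency oscillators on the complete graph lose their trajectory under a uniform delay of $0.1$. Allow each transmitter its own unknown delay $\tau_i$. The walks
$$1\to2\to3\to1,\qquad1\to2\to3\to2,\qquad1\to3\to2\to3$$
all have count $(1,1,1)$. Relay the oscillator $\xi$ of agent 1 along them, with $F=2s/(s+1)^2$. All outputs then converge to $\xi(t-\tau_1-\tau_2-\tau_3)$, whatever the delays.

If instead each undirected edge has its own delay, then $\iota=4$. Polynomials of any prescribed degree can be preserved. Every protocol (5)–(6) fails to sustain sinusoidal agreement for almost all delays.

### C. A leader and a ring

Let a leader transmit to every node of a directed ring of $d\ge3$ followers, under a uniform delay. Theorem 4.5 gives $\tau^*=2\pi/(d\omega)$.

- Deleting any one link reduces the margin to zero.
- For odd $d$, making the ring bidirectional raises the margin to $2\pi/\omega$. The bound in Theorem 4.2(3) is therefore sharp.
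- Adding one link from a follower to the leader creates cycles of lengths two and three, and the margin becomes infinite.

## VI. Concluding remarks

Counting multiplicities turns the necessary pole condition of [1] into an exact test for agreement. For LTI protocols with high-frequency message gain below one, walk counts determine whether the fragility of oscillations can be removed. A lattice index classifies the preservable trajectories on strongly connected digraphs, and periods and phases determine the margin for a uniform delay.

Two cases remain open, both on digraphs that are not strongly connected. With several delay classes, when (W) holds and (W⁺) fails, we have shown only that $0<\tau^*(\omega)\le2\pi/\omega$. We have also not classified the preservable polynomial trajectories when (W) fails.

## Appendix: Two properties of message loops

**Lemma A.1.** Let $K_0$ be a square transfer matrix with $\|K_0(\mathrm j\theta)\|<1$ for large $|\theta|$. Consider the real $\theta$ at which $K_0(\mathrm j\theta)$ is finite.

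1. The values of $\theta$ for which $K_0(\mathrm j\theta)$ has an eigenvalue of modulus one have no finite accumulation point.
2. Let $\omega>0$, and let $d\ge1$ be an integer. Suppose that $\operatorname{spec}K_0(s)$ is invariant under multiplication by $\mathrm e^{2\pi\mathrm j/d}$. Suppose also that $(I-\mathrm e^{-st}K_0)^{-1}$ has no poles in $\mathbb C_0$ for $0<t<2\pi/(d\omega)$. Then $\rho(K_0(\mathrm j\theta))\le1$ for $\theta>\omega$.

*Proof.* The values in Part 1 are zeros of $\det(I-K_0(\mathrm j\theta)\otimes\overline{K_0(\mathrm j\theta)})$; compare [15]. This function of $\theta$ extends meromorphically near $\mathbb R$ and is nonzero for large $\theta$. Its zeros cannot accumulate at a finite point.

Suppose Part 2 fails. Let $\theta_*\in(\omega,\infty)$ be the supremum of the open set where $\rho(K_0(\mathrm j\theta))>1$. By Part 1, $\rho<1$ just above $\theta_*$. The coefficients of the characteristic polynomial of $K_0$ are bounded there, so they are holomorphic at $\mathrm j\theta_*$.

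By Puiseux's theorem, the roots of this polynomial can be labelled continuously on a small closed right half-disc centered at $\mathrm j\theta_*$. One root $\mu(s)$ satisfies $|\mu(\mathrm j\theta_n)|>1$ along a sequence $\theta_n\uparrow\theta_*$. Hence $|\mu(\mathrm j\theta_*)|=1$.

Multiply $\mu$ by a $d$th root of unity and choose a continuous logarithm near $\mathrm j\theta_*$, so that $t(s)=s^{-1}\log\mu(s)$ satisfies
$$0<t(\mathrm j\theta_*)\le\frac{2\pi}{d\theta_*}<\frac{2\pi}{d\omega}.$$
On the axis, $\operatorname{Im}t(\mathrm j\theta)=-\theta^{-1}\ln|\mu(\mathrm j\theta)|$. For large $n$, this is negative at $\theta_n$ and positive at $2\theta_*-\theta_n$. The right semicircle joining the two points therefore contains some $s\in\mathbb C_0$ at which $t=t(s)$ is real.

For large $n$, we have $0<t<2\pi/(d\omega)$, and $K_0$ is holomorphic at $s$. Since $\mathrm e^{st}=\mu(s)$, the matrix $I-\mathrm e^{-st}K_0(s)$ is singular. Its inverse has a pole in $\mathbb C_0$, a contradiction. ∎

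**Lemma A.2.** Fix $s$ at which $P,H,J,K$ are finite. Suppose that $\chi(s,\cdot)$ has no zeros on a torus $\{|z_c|=\varrho_c>0\}$. Then the Laurent (Fourier) coefficients of $G_{ij}(s,\cdot)$ on this torus vanish outside $W_{ij}$. If $\chi(s,\cdot)$ has no zeros on the polydisc $\{|z_c|\le\varrho_c\}$, they vanish outside $W^+_{ij}$.

*Proof.* Call a continuous block matrix function on the torus *compatible* if the coefficients of each $(i,j)$ block vanish outside $W_{ij}$. Compatibility is preserved by linear combinations and uniform limits. It is also preserved by products, because $W_{il}+W_{lj}\subset W_{ij}$. The matrices $I$, $P$, $H$, $ZJ$ and $X=I-ZK$ are compatible. It suffices to show that $X^{-1}$ is.

Write $X=X_d+X_o$, where $X_d$ keeps the blocks whose two indices lie in the same strong component. Since $X$ is block triangular with respect to these components, $X_d$ is invertible on the torus.

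Within a component, signed walks can be reversed, so $W_{ji}=-W_{ij}$. On the torus, the conjugate of $z^k$ is a constant multiple of $z^{-k}$. Therefore $X_d'$ is compatible. For small $\epsilon>0$, the uniformly convergent series
$$X_d^{-1}=\epsilon\sum_{n\ge0}(I-\epsilon X_d'X_d)^nX_d'$$
shows that $X_d^{-1}$ is compatible. The matrix $X_d^{-1}X_o$ is strictly block triangular, so
$$X^{-1}=\sum_{n=0}^{\nu-1}(-X_d^{-1}X_o)^nX_d^{-1}$$
is compatible too.

In the polydisc case, the Laurent coefficients are the Taylor coefficients at $z=0$. These come from $P+\sum_{n\ge0}H(ZK)^nZJ$, which involves only forward walks. ∎

## References

[1] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[2] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, no. 5, 2011.

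[3] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Delay robustness in consensus problems," *Automatica*, vol. 46, no. 8, 2010.

[4] T. Xia and L. Scardovi, "An input-output framework for stability and synchronization analysis of networks of infinite-dimensional linear systems," arXiv:2305.14666.

[5] Q. Fang, M. Diagne, and Y. Zhu, "When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays," arXiv:2512.24735.

[6] Z. Liu, A. Saberi, A. A. Stoorvogel, and R. Li, "Delayed state synchronization of continuous-time multi-agent systems in the presence of unknown communication delays," arXiv:1903.05794.

[7] M. Lu and L. Liu, "Consensus of linear multi-agent systems subject to communication delays and switching networks," *Int. J. Robust Nonlinear Control*, vol. 27, no. 9, 2017.

[8] N. M. Freris, S. R. Graham, and P. R. Kumar, "Fundamental limits on synchronizing clocks over networks," *IEEE Trans. Automat. Control*, vol. 56, no. 6, 2011.

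[9] D. L. Mills, "Internet time synchronization: the network time protocol," *IEEE Trans. Commun.*, vol. 39, no. 10, 1991.

[10] L. Lücken, J. P. Pade, K. Knauer, and S. Yanchuk, "Reduction of interaction delays in networks," *EPL*, vol. 103, 10006, 2013.

[11] I. Kanter, M. Zigzag, A. Englert, F. Geissler, and W. Kinzel, "Synchronization of unidirectional time delay chaotic networks and the greatest common divisor," *EPL*, vol. 93, 60003, 2011.

[12] E. Fornasini and M. E. Valcher, "Primitivity of positive matrix pairs: algebraic characterization, graph-theoretic description, and 2D systems interpretation," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 1, 1998.

[13] D. D. Olesky, B. Shader, and P. van den Driessche, "Exponents of tuples of nonnegative matrices," *Linear Algebra Appl.*, vol. 356, 2002.

[14] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automat. Control*, vol. 52, no. 7, 2007.

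[15] J. Chen, G. Gu, and C. N. Nett, "A new method for computing delay margins for stability of linear delay systems," *Syst. Control Lett.*, vol. 26, 1995.

[16] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.
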